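\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\xbon}{\widehat{\Theta}_{\mathrm{X}}}

\title{Extrapolated Best-of-$N$:\\ Evaluation Beyond the Sample Boundary and Its Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix of $K$ scores per candidate admits no unbiased estimate of the value of a Best-of-$N$ policy that selects with $J\ge K$ scores. We determine how much the matrix does reveal about such a policy, for arbitrary score laws with bounded means and variances. For fixed pool and subset sizes, the least worst-case bias is $e^{-\Lambda_J(K)}$ up to a polynomial factor in $K$, where $\Lambda_J$ is the large-deviation exponent of a $J$-step simple random walk. Since $\Lambda_J(K)\ge K^2/(2J)$, the law of $K$ scores determines the value of selectors of nearly quadratic depth to superpolynomial accuracy. With $T$ prompts, we find the minimax root-mean-squared error for every $J\ge K$ and every $T$, up to a power of $\log T$. When $K\ge\log^2T$, it is $T^{-1/2}+K^{-1/2}T^{-K/(2J)}$. The upper bounds come from an explicit signed combination of reweighted holdout estimates. The lower bounds need only two-valued scores, so unknown laws and dependence among candidates cost nothing in the exponent. For independent candidates, the bias remains exponentially small until $\log N$ reaches order $K^2/J$. For general selection rules, extrapolation by even one score can be impossible.
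\end{abstract}

\section{Introduction}
Best-of-$N$ (BoN) generates $N$ responses and keeps the one that a judge ranks first \citep{stiennon2020}. A noisy judge is queried several times per response, and the number of queries, the selector depth $J$, is part of the policy. An evaluator who has logged $K$ scores per response wants the value of the policy that uses all of them, and wants to know what a deeper selector would gain. \citet{shah2026} proved that the logged matrix yields an unbiased estimate only when $J<K$, and constructed one in that range. Both of the evaluator's questions lie on the other side of this boundary.

We determine what can be learned there. Bias is the main obstacle, because averaging over prompts does not reduce it. For example, take two unit-variance Gaussian candidates whose means differ by $K^{-1/2}$. Using the Holdout estimator of \citet{shah2026} as a stand-in for a selector twice as deep leaves a bias of order $K^{-1/2}$.

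The least possible bias is far smaller. Up to polynomial factors it is $2^{-K}$ at $J=K$, and it is $\exp\{-(1+o(1))K^2/(2J)\}$ when $J/K\to\infty$. It decays faster than every power of $K$ exactly when $J=o(K^2/\log K)$. Reaching this limit requires many prompts. We give the minimax error for every number $T$ of prompts, including the transition from the power law $T^{-K/(2J)}$ to the bias floor at $T\approx4^K$.

For binary scores, extrapolation in depth is a problem about polynomials in success probabilities. An unknown real-valued score law has infinitely many parameters, and the winner is a discontinuous function of the scores, so that reduction is unavailable. We instead imitate a sum of $J$ scores by repeating $k$ observed scores, and extrapolate in $k$. The resulting estimator uses no information about the score laws. It matches a lower bound in which a single candidate has two possible scores and all others are constant.

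Section~\ref{sec:setup} states the model and the two error criteria. Section~\ref{sec:method} builds the estimator and locates the bias frontier. Section~\ref{sec:cost} gives the cost in prompts and treats growing pools. Section~\ref{sec:practical} draws consequences for evaluation design. Complete proofs are in the appendices.

\section{Problem setup}
\label{sec:setup}
A prompt comes with a pool of $M$ candidates and an observed score matrix $R\in\mathbb R^{M\times K}$. Throughout, $M\ge N\ge2$ and $J\ge K\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\begin{assumption}[Stable columns]
\label{ass:cols}
Given the prompt and its pool, the columns of $R$ are iid with a law $F$ on $\mathbb R^M$. Coordinate $m$ has mean $\mu_m\in[0,1]$ and variance at most one.
\end{assumption}

This covers all scores in $[0,1]$ as well as Gaussian noise. Scores in the same column may be dependent, as when candidates share a judge seed or a test item. The independent-score model of \citet{shah2026} corresponds to product laws $F$.

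\begin{definition}[Policy value and error criteria]
The $J$-score policy draws a uniform size-$N$ subset of the pool and $J$ fresh columns. It returns the member $W$ with the largest mean score, with ties broken uniformly. Its value is $\Theta^{(J)}(F)=\E\mu_W$. The minimax bias is
\[
\mathcal B_{J,K}=\inf_U\sup_F\bigl|\E_FU(R)-\Theta^{(J)}(F)\bigr|,
\]
where $U$ ranges over integrable statistics. A population is a distribution $\Pi$ over laws $F$, and has value $\theta(\Pi)=\int\Theta^{(J)}\,d\Pi$. Given matrices $R_1,\ldots,R_T$ from $T\ge2$ independent draws of $F$, the minimax risk is
\[
\mathcal R_{J,K,T}=\inf_U\sup_\Pi\Bigl(\E_\Pi\bigl[(U(R_1,\ldots,R_T)-\theta(\Pi))^2\bigr]\Bigr)^{1/2}.
\]
\end{definition}

\paragraph{The rate function.}
All rates are expressed through
\[
\Lambda_n(x)=\int_0^x\artanh(y/n)\,dy
=\frac{n+x}2\log\Bigl(1+\frac xn\Bigr)+\frac{n-x}2\log\Bigl(1-\frac xn\Bigr),\qquad 0\le x\le n.
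\]
This is the Chernoff exponent for an $n$-step simple random walk to end at or above $x$. It lies between $x^2/(2n)$ and $(x^2/n)\log2$, and $\Lambda_n(n)=n\log2$. We also write $\kappa=N(N-1)/\{M(M-1)\}$, which equals one when $M=N$.

\section{The extrapolated Best-of-$N$ estimator}
\label{sec:method}
Take $K=3$ and $J=4$. Reserve one column for evaluation and call the others $Y_1,Y_2$. Let $H_1$ be the average held-out score of the winners under the keys $4Y_1$ and $4Y_2$. Let $H_2$ be the same average under the keys $Y_1+3Y_2$, $2Y_1+2Y_2$, and $3Y_1+Y_2$. Each key imitates a sum of four scores with fewer distinct ones. The policy uses four distinct scores, and we extrapolate to it by $\frac95H_2-\frac45H_1$.

\paragraph{Blocks and weights.}
In general, choose a block length $b\ge1$ and write $J=bL+r$ with $0\le r<b$. Choose integers $1\le d\le n$ with $(n+1)b+r\le K$, so that $n<L$. From disjoint sets of $b$ columns, form block means $Y_0,\ldots,Y_n\in\mathbb R^M$. Let $O$ be the sum of $r$ further columns, divided by $b$.

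Let $\nu_k$ be the uniform distribution on the $\binom nk\binom{L-1}{k-1}$ vectors $w\in\mathbb Z_{\ge0}^n$ that have sum $L$ and exactly $k$ nonzero entries. Let $q_m(a)$ be the probability, over subsets and ties, that candidate $m$ wins under the key vector $a$. Define
\[
H_k=\int\sum_{m=1}^M q_m\Bigl(O+\sum_{i=1}^nw_iY_i\Bigr)\,Y_{0,m}\;\nu_k(dw).
\]

\paragraph{Extrapolation.}
For $1\le j\le n$, define $\lambda_{j,n}>0$ by
\[
\lambda_{j,n}^2=\prod_{i=0}^{j-1}\frac{n-i}{n+i}=\frac{n!\,(n-1)!}{(n-j)!\,(n+j-1)!}.
\]
The estimator is
\begin{equation}
\label{eq:estimator}
\xbon=\sum_{k=1}^dc_kH_k,\qquad
c_k=(-1)^{d-k}\lambda_{d,L}^2\,\frac{L-d}{L-k}\binom dk\binom{d+k-1}d.
\end{equation}

\begin{theorem}[Bias and variance]
\label{thm:estimator}
Under Assumption~\ref{ass:cols},
\[
\bigl|\E_F\xbon-\Theta^{(J)}(F)\bigr|\le\frac{L^{CN}}{\sqrt b}\,e^{-\Lambda_L(d)},
\qquad
\sqrt{\Var_F(\xbon)}\le\frac{L^{CN}}{\sqrt b}\,e^{\Lambda_n(d)-\Lambda_L(d)}.
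\]
\end{theorem}

\begin{proof}[Proof sketch]
The expectation of $H_k$ is the same for all $n\ge k$, and at $k=L$ it would equal $\Theta^{(J)}$. We split $\nu_L$ into $L$ signed layers, of which the $j$th involves only $\nu_1,\ldots,\nu_j$. The estimator keeps the first $d$ layers.

The main step holds for every data set: layer $j$ integrates a winning indicator to at most $\lambda_{j,L}/\lambda_{j,n}$ in modulus, up to a polynomial factor. We prove this first for exponentials of $w$, using the fact that a product of disc automorphisms is bounded by one. A winning indicator is a superposition of exponentials with small total weight. With the actual $n$, the bound controls the variance. With a fictitious sample of $2L^2$ blocks, it controls the expectation of every discarded layer. Appendix~\ref{app:estimator} gives the details.
\end{proof}

\subsection{The bias frontier}

\begin{theorem}[Minimax bias]
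\label{thm:bias}
For all $M\ge N\ge2$ and $J\ge K\ge2$,
\[
\kappa K^{-C}e^{-\Lambda_J(K)}\le\mathcal B_{J,K}\le K^{CN}e^{-\Lambda_J(K)}.
\]
The lower bound holds even when one candidate has two possible scores and all other candidates are constant.
\end{theorem}

For $J\le K^2$, the upper bound is attained by $\xbon$ with $b=1$ and $d=n=K-1$. The lower bound exhibits two populations with the same law of $R$ and different values. The theorem therefore also gives the worst-case width of the set of values compatible with unlimited prompts. For fixed $M,N$, that width is superpolynomially small in $K$ if and only if $J=o(K^2/\log K)$.

This reach depends on the additive form of the selector.

\begin{proposition}[General rules do not extrapolate]
\label{prop:rules}
For every $K\ge2$, there is a rule that chooses between two candidates using $K+1$ scores each, and whose value has minimax bias at least $1/8$ given $K$ scores each. This holds for independent scores in $[0,1]$.
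\end{proposition}

\section{The cost of extrapolation}
\label{sec:cost}
A larger $d$ lowers the bias and raises the variance. The number of prompts sets the affordable degree. Put
\[
x_\star=\max\bigl\{x\in[0,K]:\Lambda_K(x)\le\tfrac12\log T\bigr\},\qquad
\rho=e^{-\Lambda_J(x_\star)},\qquad
\ell=\min\{K,\,2+\log T\}.
\]

\begin{theorem}[Minimax risk at every depth]
\label{thm:risk}
For all $M\ge N\ge2$, $J\ge K\ge2$, and $T\ge2$,
\[
\frac c{\sqrt T}+\kappa\,\ell^{-C}\frac{\rho}{\sqrt K}
\;\le\;\mathcal R_{J,K,T}\;\le\;
\frac1{2\sqrt T}+\ell^{CN}\frac{\rho}{\sqrt K}.
\]
The lower bound holds even when, in each pool, one candidate has at most two possible scores and all other candidates are constant.
\end{theorem}

For fixed $M,N$, the two sides differ by at most a power of $2+\log T$, uniformly in $J$ and $K$. This precision comes from blocking. Theorem~\ref{thm:estimator} holds for every law, so it applies to block means, and $O(\ell^2)$ blocks suffice. Its polynomial factor then becomes a power of $\ell$, while the noise scale drops to about $K^{-1/2}$. Appendices~\ref{app:upper} and~\ref{app:lower} prove Theorems~\ref{thm:bias} and~\ref{thm:risk} together.

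\begin{corollary}[Regimes]
\label{cor:regimes}
Fix $M,N$. Up to powers of $\ell$,
\[
\mathcal R_{J,K,T}\approx
\begin{cases}
T^{-1/2}+K^{-1/2}\,T^{-K/(2J)},&K\ge\log^2T,\\
e^{-\Lambda_J(K)},&T\ge4^K,\\
T^{-1/2}+2^{-K},&J=K.
\end{cases}
\]
\end{corollary}

\begin{proof}
If $K\ge\log^2T$, then $\Lambda_K(x_\star)=\frac12\log T$ and $x_\star^4/K^3\le1$. The bounds in~\eqref{eq:series} below give $T^{-K/(2J)}\le\rho\le eT^{-K/(2J)}$. If $T\ge4^K$, then $x_\star=\ell=K$ and $T^{-1/2}\le2^{-K}\le\rho$. If $J=K$, then $\rho=\max\{T^{-1/2},2^{-K}\}$.
\end{proof}

\subsection{Growing pools}
The factor $K^{CN}$ in Theorem~\ref{thm:bias} allows arbitrary dependence within columns. Independent candidates can be reweighted separately, which makes the factor linear in $N$. Let $\mathcal B^{\rm ind}_{J,K}$ be the minimax bias over product laws.

\begin{theorem}[Pool-size frontier]
\label{thm:pools}
Let $M\ge N\ge2$.
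\begin{enumerate}
\item[(a)] For all $J\ge K\ge2$, $\ \mathcal B^{\rm ind}_{J,K}\le NK^Ce^{-\Lambda_J(K)}$.
\item[(b)] If $8K\le J\le K^2$ and $N\ge2e^{15K^2/J}\log K$, then $\mathcal B^{\rm ind}_{J,K}\ge6(K/J)^2$.
\end{enumerate}
\end{theorem}

Suppose $8K\le J=o(K^2/\log K)$ and $K$ is large. The bias is then exponentially small in $K^2/J$ when $\log N\le K^2/(3J)$, and is at least $K^{-2}$ when $\log N\ge16K^2/J$. In this range, the frontier lies at $J\log N\asymp K^2$.

\section{Practical evaluation}
\label{sec:practical}
\subsection{Choosing the logged depth}
Suppose $K\sim T^\alpha$ with $0<\alpha<1$, and $J/K\to t\in[1,\infty)$, with $M,N$ fixed. The extrapolation term in Corollary~\ref{cor:regimes} is $T^{-(\alpha+1/t)/2+o(1)}$. The policy can be evaluated at rate $T^{-1/2}$ if $t<1/(1-\alpha)$, and no method achieves that rate if $t>1/(1-\alpha)$. With $\sqrt T$ scores per candidate, for example, the threshold is a doubling of depth.

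\subsection{Population uncertainty}
Put $\varepsilon=\ell^{CN}\rho/\sqrt K$. Appendix~\ref{app:upper} produces per-prompt estimates with conditional bias at most $\varepsilon$ and conditional standard deviation at most $\varepsilon\sqrt T$. Suppose $\varepsilon\sqrt T\to0$. Each estimate then differs from its prompt's true value by $o(1)$ in $L^2$, and their average differs from the average true value by $o(T^{-1/2})$. The true values lie in $[0,1]$. If their variance stays bounded away from zero, the central limit theorem validates the usual normal interval computed from the $T$ estimates. Its asymptotic width is the same as if every prompt's value were observed.

\section{Related work}
\citet{shah2026} introduced the target $\Theta^{(J)}$, proved the boundary for exact unbiasedness, and found the Gaussian cost of unbiasedness at $J=K-1$. Several papers evaluate a rule at the depth of the observed data. \citet{chou2025} show that rescaled cross-validation is unbiased when experiment sizes are Poisson. \citet{gupta2021} and \citet{chen2025} construct nearly unbiased estimates of policy performance under Gaussian or approximately Gaussian noise. Our sample size is fixed, our score laws are unknown, and our selector may be deeper than the data.

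The closest extrapolation results concern binary outcomes. \citet{singh2026} study partial identification of pass@$k$. In our notation, \citet{zhang2026pass} show that the minimax error for pass@$J$ is $\exp\{-\Theta(\min\{K^2,K\log T\}/J)\}$, with different constants in the upper and lower exponents. \citet{zhangamini2026} and \citet{lin2026} treat majority voting at infinite depth. These analyses use polynomial approximation in a success probability, where the quadratic horizon goes back to \citet{newman1976}. Products like $\lambda_{j,n}$ arise there as singular values of binomial sampling. Power laws with exponent inversely proportional to the extrapolation factor are known for unseen species \citep{orlitsky2016,polyanskiy2019} and for smooth functionals under known Gaussian noise \citep{butucea2009}. The contribution here is to reach the exact exponent, in every regime, with no model for the score laws.

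Several ingredients are classical. The weights $\nu_k$ are those of the finite-population Bayesian bootstrap \citep{lo1988}, and are also the block sizes of the coalescent of \citet{kingman1982}. The coefficients of our layers appear in the formula of \citet{tavare1984} for the number of ancestral lineages. Lemma~\ref{lem:halfspace} uses the integer-weight argument of \citet{muroga1961}. The lower bounds use moment matching, as in \citet{cai2011} and \citet{wu2019}. Proposition~\ref{prop:rules} uses the secret-sharing scheme of \citet{shamir1979}.

\section{Limitations and conclusion}
Columns must be iid, so drift and dependence across repeated judge calls are excluded. The exponents are sharp, but the polynomial and logarithmic factors are not optimized and may dominate at small $K$. We report no experiments. Exact computation of $H_k$ may require enumerating the weights. Sampling them preserves the expectation, but adds simulation noise that the coefficients $c_k$ amplify.

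The risk bounds match for fixed $M,N$. For growing pools, we locate the bias frontier up to a constant factor in $\log N$. The cost in prompts for such pools remains open.

Exact unbiasedness ends at $J=K$, while the information in a score matrix extends to nearly quadratic depth. The rate function $\Lambda$ describes both that reach and the number of prompts needed to use it. It is the same for arbitrary score laws as for two-valued ones.

\appendix
\section{Proof of Theorem~\ref{thm:estimator} (bias and variance)}
\label{app:estimator}
In the three lemmas, $L\ge2$ and $n\ge1$ are arbitrary. In particular, $n$ may exceed $L$. For $1\le j\le\min\{n,L\}$, define the signed measure
\[
\eta_j=(2j-1)\lambda_{j,L}^2\sum_{k=1}^j\frac{(-1)^{j-k}(j+k-2)!}{(j-k)!\,k!\,(k-1)!}\,\nu_k.
\]
Write $\mathbb T$ for the unit circle and $z^w=\prod_iz_i^{w_i}$.

\begin{lemma}[Layers]
\label{lem:layers}
We have $\eta_1=\nu_1$, and $\eta_j$ has total mass zero for $j\ge2$. If $d\le n$ and $d<L$, then $\sum_{j\le d}\eta_j=\sum_{k\le d}c_k\nu_k$. If $n\ge L$, then $\sum_{j\le L}\eta_j=\nu_L$.
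\end{lemma}

\begin{proof}
For $j\ge2$, the mass of $\eta_j$ is proportional to $\sum_{k=0}^j(-1)^k\binom jk\,k(k+1)\cdots(k+j-2)$. This is a $j$th difference of a polynomial of degree $j-1$, so it vanishes. For $k<L$ and $k\le d\le L$,
\[
\sum_{j=k}^d(-1)^{j-k}(2j-1)\lambda_{j,L}^2\frac{(j+k-2)!}{(j-k)!}
=(-1)^{d-k}\lambda_{d,L}^2\frac{(d+k-1)!}{(d-k)!}\,\frac{L-d}{L-k}.
\]
The case $d=k$ is immediate. The induction step uses $\lambda_{d,L}^2/\lambda_{d-1,L}^2=(L-d+1)/(L+d-1)$ and
\[
(2d-1)(L-k)-(d-k)(L+d-1)=(L-d)(d+k-1).
\]
Dividing by $k!(k-1)!$ gives $c_k$ when $d<L$, and zero when $d=L$. Finally, the coefficient of $\nu_L$ in $\eta_L$ is one.
\end{proof}

\begin{lemma}[Layers against exponentials]
\label{lem:character}
For every $z\in\mathbb T^n$ and $1\le j\le\min\{n,L\}$,
\[
\Bigl|\int z^w\,\eta_j(dw)\Bigr|\le2L^{3/2}\,\frac{\lambda_{j,L}}{\lambda_{j,n}}.
\]
\end{lemma}

\begin{proof}
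Put $A_k=\int z^w\nu_k(dw)$. For $u>0$, define
\[
Q(u)=\sum_{k=1}^{\min\{n,L\}}(-1)^k\binom nk\binom{L-1}{k-1}A_ku^{n-k},
\qquad
\varrho(u)=u^{L-n}(1+u)^{-L-n}.
\]

\emph{A weighted bound on $Q$.}
Let $q=\sqrt{u/(1+u)}$. The map
\[
\zeta\mapsto\frac{q-\zeta}{1-q\zeta}=q-(1-q^2)\sum_{s\ge1}q^{s-1}\zeta^s
\]
has modulus one on $\mathbb T$. Every Taylor coefficient of $\prod_{i=1}^n(q-\zeta z_i)/(1-q\zeta z_i)$ therefore has modulus at most one. In the coefficient of $\zeta^L$, a weight vector with $k$ nonzero entries contributes
\[
(-1)^kq^{n+L-2k}(1-q^2)^kz^w=(-1)^kq^{n+L}u^{-k}z^w.
\]
That coefficient is thus $q^{n+L}u^{-n}Q(u)=\varrho(u)^{1/2}Q(u)$, and so $\varrho|Q|^2\le1$. For $u\ge nL$, bounding the terms separately gives
\[
\varrho(u)^{1/2}|Q(u)|\le\frac nu\sum_{k\ge1}\frac{(nL/u)^{k-1}}{k!\,(k-1)!}\le\frac{2n}u.
\]
Hence
\begin{equation}
\label{eq:Qnorm}
\int_0^\infty|Q|^2\varrho\,du\le nL+4n/L\le2nL.
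\end{equation}

\emph{The layer as an inner product.}
Put $a=n-j$ and $\omega(u)=u^{L-j}(1+u)^{-L-j}$. Only the terms with $k\le j$ survive in the derivative $Q^{(a)}$, and
\[
\int_0^\infty u^{j-k}\omega(u)\,du=\frac{(L-k)!\,(j+k-2)!}{(L+j-1)!}.
\]
Comparing coefficients of $A_k$ gives
\begin{equation}
\label{eq:inner}
\int z^w\,\eta_j(dw)=(-1)^j\frac{(2j-1)\,L!}{n!\,(L-j)!}\int_0^\infty Q^{(a)}\omega\,du.
\end{equation}
Let $P$ be any polynomial of degree less than $n$ with $P(u)=O(u^{n-L})$ as $u\to0$. Each product $P^{(i)}\omega^{(a-1-i)}$ is $O(u)$ at zero and $O(u^{-j})$ at infinity. Integrating by parts $a$ times yields
\begin{equation}
\label{eq:parts}
\int_0^\infty P^{(a)}\omega\,du=\int_0^\infty P\,p\,\varrho\,du,
\qquad p:=(-1)^a\omega^{(a)}/\varrho.
\end{equation}
The definition of $p$ is a Rodrigues formula. By Leibniz's rule, $p$ is a combination of the polynomials $u^{a-i}(1+u)^i$, $0\le i\le a$. The behavior of $\omega^{(a)}$ at infinity shows that its coefficient of $u^a$ is $(n+j-1)!/(2j-1)!$. Since $\omega^{(a)}$ is bounded near zero, $p(u)=O(u^{n-L})$ there. Thus~\eqref{eq:parts} applies to both $P=Q$ and $P=p$. The second choice gives
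\begin{equation}
\label{eq:pnorm}
\int_0^\infty p^2\varrho\,du
=a!\,\frac{(n+j-1)!}{(2j-1)!}\int_0^\infty\omega\,du
=\frac{(n-j)!\,(n+j-1)!\,(L-j)!}{(2j-1)\,(L+j-1)!}.
\end{equation}
Apply Cauchy--Schwarz to~\eqref{eq:parts} with $P=Q$. Equations~\eqref{eq:Qnorm}, \eqref{eq:inner}, and~\eqref{eq:pnorm} give
\[
\Bigl|\int z^w\eta_j(dw)\Bigr|^2
\le2nL(2j-1)\,\frac{L!^2}{(L-j)!\,(L+j-1)!}\,\frac{(n-j)!\,(n+j-1)!}{n!^2}
=2(2j-1)L^2\frac{\lambda_{j,L}^2}{\lambda_{j,n}^2}.
\]
Since $j\le L$, the lemma follows.
\end{proof}

\begin{lemma}[Halfspaces]
\label{lem:halfspace}
Let $g$ be the indicator of a strict or weak affine inequality on $\Omega=\{w\in\mathbb Z_{\ge0}^n:\sum_iw_i\le L\}$. Then $g(w)=\int z^w\,\sigma(dz)$ on $\Omega$ for a complex measure $\sigma$ on $\mathbb T^n$ with total variation at most
\[
\Gamma(n,L)=1+(n+2)\log(L+2).
\]
\end{lemma}

\begin{proof}
Because $\Omega$ is finite, some affine function $f$ satisfies $f\ge1$ on $\{g=1\}$ and $f\le-1$ on $\{g=0\}$. These functions form a polyhedron in $\mathbb R^{n+1}$. It contains no line, since $\Omega$ affinely spans $\mathbb R^n$, and so it has a vertex. The vertex solves $n+1$ independent equations $f(w)=\pm1$. Multiply it by the absolute determinant of this system. By Cramer's rule, the new $f$ has integer coefficients of modulus at most $(L+2)^{n+1}$. Hence $|f|\le D:=(L+2)^{n+2}$ on $\Omega$, and
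\[
g(w)=\int_{-1/2}^{1/2}e^{2\pi\ii tf(w)}\sum_{s=1}^De^{-2\pi\ii ts}\,dt.
\]
The first factor is a unimodular constant times $z^w$ for some $z\in\mathbb T^n$. The sum has $L^1$ norm at most $\int_{-1/2}^{1/2}\min\{D,1/(2|t|)\}\,dt=1+\log D$.
\end{proof}

A product of exponentials is an exponential. A product of $s$ such indicators therefore has a representation of the same form, with total variation at most $\Gamma(n,L)^s$.

\begin{proof}[Proof of Theorem~\ref{thm:estimator}]
Uniform tie-breaking is an average over priority orders. It suffices to prove both bounds for one size-$N$ subset and one order. Let $\mu_\star$ be the largest mean in the subset. Let $g_m(w)$ indicate that $m$ wins under the keys $O+\sum_iw_iY_i$. Given the data, $g_m$ is a product of $N-1$ halfspace indicators. Lemmas~\ref{lem:character} and~\ref{lem:halfspace} give
\begin{equation}
\label{eq:winner}
\Bigl|\int g_m\,d\eta_j\Bigr|\le2L^{3/2}\,\Gamma(n,L)^{N-1}\,\frac{\lambda_{j,L}}{\lambda_{j,n}}.
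\end{equation}

For now allow any $n\le2L^2$, adding independent fictitious blocks when needed. Define
\[
V_j^{(n)}=\sum_m(Y_{0,m}-\mu_\star)\int g_m\,d\eta_j.
\]
Let $\Xi$ be the largest absolute deviation from its mean of any of the $N(n+2)$ relevant entries of $Y_0,\ldots,Y_n,O$. Each entry has variance at most $1/b$, so $\E\Xi^2\le N(n+2)/b$.

For weights with sum $L$, candidate $m$'s key lies within $(L+1)\Xi$ of $(J/b)\mu_m$. If $m$ wins for some such weights, then $\mu_\star-\mu_m\le2(L+1)\Xi/L\le3\Xi$. Every nonzero term of $V_j^{(n)}$ thus has $|Y_{0,m}-\mu_\star|\le4\Xi$. Together with~\eqref{eq:winner}, this gives
\begin{equation}
\label{eq:Vbound}
\|V_j^{(n)}\|_{L^2}\le\frac{L^{CN}}{\sqrt b}\,\frac{\lambda_{j,L}}{\lambda_{j,n}}.
\end{equation}

\emph{Variance.}
Take the actual $n$. Lemma~\ref{lem:layers} gives $\xbon=\mu_\star+\sum_{j\le d}V_j^{(n)}$. Note that $-\log\lambda_{j,n}=\sum_{i<j}\artanh(i/n)$. The function $\artanh(y/n)-\artanh(y/L)$ is nonnegative and increasing on $[0,n)$. Comparing its sum with its integral gives $\lambda_{j,L}/\lambda_{j,n}\le e^{\Lambda_n(d)-\Lambda_L(d)}$ for $j\le d$. Summing~\eqref{eq:Vbound} proves the variance bound.

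\emph{Bias.}
The blocks are iid, so $\E V_j^{(n)}$ is the same for all $n\ge j$. Take $n=2L^2$. Under $\nu_L$, every nonzero weight equals one. The key vector is then $1/b$ times a sum of $J$ iid columns, independent of $Y_0$. Lemma~\ref{lem:layers} gives $\Theta^{(J)}=\mu_\star+\sum_{j\le L}\E V_j^{(2L^2)}$, and therefore
\[
\Theta^{(J)}-\E\xbon=\sum_{j=d+1}^L\E V_j^{(2L^2)}.
\]
Here $\lambda_{j,2L^2}^2\ge1-j(j-1)/(2L^2)\ge1/2$. Also $\lambda_{j,L}\le\lambda_{d+1,L}\le e^{-\Lambda_L(d)}$, again by comparing a sum with an integral. Summing~\eqref{eq:Vbound} completes the proof.
\end{proof}

\section{Upper bounds in Theorems~\ref{thm:bias} and~\ref{thm:risk}}
\label{app:upper}
\paragraph{Facts about the rate function.}
The series $\Lambda_n(x)=\sum_{i\ge1}x^{2i}/\{2i(2i-1)n^{2i-1}\}$ gives
\begin{equation}
\label{eq:series}
\frac{x^2}{2n}\le\Lambda_n(x)\le\frac{x^2}{2n}+\frac{x^4}{n^3},
\qquad
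\Lambda_J(x)\le\frac KJ\Lambda_K(x)\quad(x\le K).
\end{equation}
Since $y/(n-1)\le(y+1)/n$ for $y\le n-1$,
\begin{equation}
\label{eq:shift}
\Lambda_{n-1}(x)\le\Lambda_n(x+1)\qquad(0\le x\le n-1).
\end{equation}
Extend $\Lambda_J$ as a constant beyond $J$. Then
\begin{equation}
\label{eq:increment}
\Lambda_J(x+2)-\Lambda_J(x)\le C\log K\qquad(0\le x\le K).
\end{equation}
Indeed, if $J\ge2(K+2)$, the derivative is at most one on $[0,K+2]$. Otherwise the increment is at most $\int_0^2\frac12\log(2J/t)\,dt=\log(eJ)$.

\paragraph{Minimax bias.}
For $J\le K^2$, apply Theorem~\ref{thm:estimator} with $b=1$ and $d=n=K-1$, and use~\eqref{eq:increment}. For $J>K^2$, the constant $1/2$ has bias at most $1/2\le e^{-\Lambda_J(K)}$.

\paragraph{Minimax risk.}
Put $\tau=\frac12\log T$ and $\varepsilon=\ell^{CN}\rho/\sqrt K$. We construct a per-prompt estimator with conditional bias at most $\varepsilon$ and conditional standard deviation at most $\varepsilon\sqrt T$. Since $\Theta^{(J)}\in[0,1]$, its average over prompts has root-mean-squared error at most $1/(2\sqrt T)+2\varepsilon$. Enlarging $C$ then gives the theorem.

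\emph{Case 1: $J\ge K\ell$.}
We have $\Lambda_K(x_\star)\le\ell$, so $\rho\ge1/e$ by~\eqref{eq:series}. Use the subset average of the largest row mean. In each subset, this maximum is within $\sqrt{N/K}$ of $\mu_\star$ in $L^2$, and the policy value is within $2\sqrt{N/J}$ of $\mu_\star$. The conditional error is at most $3\sqrt{N/K}\le\varepsilon$.

\emph{Case 2: $J<K\ell$ and $K\le100\ell^2$.}
Take $b=1$, $n=K-1$, and $d=\max\{1,\lfloor x_\star\rfloor-1\}$. Then $L=J\le100\ell^3$. Equation~\eqref{eq:shift} gives $\Lambda_n(d)\le\max\{\tau,\log2\}$. Equation~\eqref{eq:increment} gives $\Lambda_J(d)\ge\Lambda_J(x_\star)-C\log K$. Every power of $K$ is bounded by a power of $\ell$, so Theorem~\ref{thm:estimator} yields both bounds.

\emph{Case 3: $J<K\ell$ and $K>100\ell^2$.}
Now $\ell=2+\log T$. Take
\[
b=\lfloor K/(50\ell^2)\rfloor,\qquad n=\lfloor K/b\rfloor-2,\qquad d=\lceil\sqrt{2n\tau}\,\rceil.
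\]
Then $50\ell^2\le K/b\le100\ell^2$. It follows that $(n+1)b+r\le K$, $1\le d\le n$, $L\le100\ell^3$, and $b^{-1/2}\le10\ell/\sqrt K$. Moreover, $n/L\ge(K-3b)/J\ge(1-\ell^{-2})K/J$. Since $n\ge\ell^2$, Equation~\eqref{eq:series} gives
\[
\Lambda_n(d)\le\tau+C,\qquad
\Lambda_L(d)\ge\frac nL\,\tau\ge\frac KJ\,\tau-1\ge\Lambda_J(x_\star)-1.
\]
Theorem~\ref{thm:estimator} again yields both bounds. \qed

\section{Lower bounds in Theorems~\ref{thm:bias} and~\ref{thm:risk}}
\label{app:lower}
Let all candidates in a pool share one constant score, either zero or one. Estimating $\theta(\Pi)$ is then estimating a Bernoulli mean, which gives the term $c/\sqrt T$.

For the other term, we construct populations $\Pi_\pm$ with three properties. Their values differ by at least $\kappa\ell^{-C}\rho/\sqrt K$. Their $T$-prompt laws are within $1/2$ in total variation. When $T\ge4^K$, their laws of $R$ coincide. By Le Cam's two-point inequality, the first two properties force a risk of at least a quarter of the gap, which proves Theorem~\ref{thm:risk}. At $T=4^K$ we have $x_\star=\ell=K$, and the third property forces a bias of at least half the gap, which proves Theorem~\ref{thm:bias}.

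\paragraph{A one-parameter family.}
Candidate 1 has score $\frac12+\frac14\xi$, where $\xi\in\{-1,1\}$ has mean $x$. Candidate 2 always scores $\frac12$, and the others always score zero. A subset contains both candidates 1 and 2 with probability $\kappa$. Hence $\Theta^{(J)}$ is an affine function of $x$ plus $\frac\kappa8xf(x)$, where
\[
f(x)=\E_x\operatorname{sign}(\xi_1+\cdots+\xi_J),\qquad\operatorname{sign}(0)=0.
\]
Let $J'$ be the largest odd integer not exceeding $J$. Deleting a uniformly chosen vote shows that $f$ is unchanged when $J$ is replaced by $J'$. Counting pivotal votes gives
\[
f'(x)=a(1-x^2)^{(J'-1)/2},\qquad a=J'\,2^{-(J'-1)}\binom{J'-1}{(J'-1)/2}.
\]
Let $p_i$ be the probability that a $J'$-step simple random walk ends at $i$. Then $\frac d{dt}f(\sin t)=a\cos^{J'}t=a\sum_ip_i\cos(it)$, and so
\begin{equation}
\label{eq:fourier}
\sin t\,f(\sin t)=a\sum_{i\ge1\text{ odd}}\frac{p_i}i\bigl[\cos((i-1)t)-\cos((i+1)t)\bigr].
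\end{equation}
We use the standard bound $2^{-n}\binom n{(n+i)/2}\ge(2n)^{-1/2}e^{-\Lambda_n(i)}$, valid for $n\ge1$ and $0\le i\le n$ of the same parity \citep[Chapter~10, Lemma~7]{macwilliams1977}. It gives $a\ge\sqrt{J'/2}$ and, with~\eqref{eq:shift},
\begin{equation}
\label{eq:api}
ap_i\ge\tfrac12e^{-\Lambda_J(i+1)}\qquad(1\le i\le J',\ i\text{ odd}).
\end{equation}

\paragraph{The perturbation.}
Write $\langle\cdot\rangle$ for the average over $t\in[0,2\pi]$. Let $s$ be the least positive odd integer with $s+1>x_\star$, so $s\le x_\star+1$. For an integer $h\ge1$, put
\[
\Phi(t)=\frac1h\Bigl|\sum_{k=0}^{h-1}e^{2\ii kt}\Bigr|^2,\qquad
v(t)=\Phi(t)\cos((s+2h-1)t).
\]
Then $\langle\Phi\rangle=1$ and $|v|\le\Phi$. The cosine coefficients of $v$ are supported on even frequencies. They rise linearly from zero at $s-1$ to one at $s+2h-1$, and return linearly to zero at $s+4h-1$. In particular, $v$ is orthogonal to $1$ and $\sin t$.

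Suppose $s+2h-2\le J'$. The $p_i$ are nonincreasing over positive odd $i$, so~\eqref{eq:fourier} and~\eqref{eq:api} give
\begin{align}
G:=\bigl|\langle\sin t\,f(\sin t)\,v(t)\rangle\bigr|
&=\frac a{2h}\sum_{k=0}^{h-1}\Bigl(\frac{p_{s+2k}}{s+2k}-\frac{p_{s+2k+2h}}{s+2k+2h}\Bigr)\notag\\
&\ge\frac{ah\,p_{s+2h-2}}{(s+4h)^2}
\ge\frac{h\,e^{-\Lambda_J(x_\star+2h)}}{2(s+4h)^2}.
\label{eq:gap}
\end{align}

\paragraph{Indistinguishability.}
A string $\xi\in\{-1,1\}^K$ has likelihood $P_x(\xi)=\prod_k(1+\xi_kx)/2$. If $T\ge4^K$, then $s+1>K$ and $\langle P_{\sin t}(\xi)v(t)\rangle=0$. In this case, let $\Pi_0$ be any law of $x$.

Otherwise put $y=\artanh(x_\star/K)$, so that $e^{-x_\star y}\cosh^Ky=e^{-\Lambda_K(x_\star)}=T^{-1/2}$. On the real line, $v$ is the real part of the entire periodic function
\[
U(t)=\frac1he^{\ii(s+1)t}\Bigl(\sum_{k=0}^{h-1}e^{2\ii kt}\Bigr)^2.
\]
Parseval's identity gives $\langle|U(t+\ii y)|\rangle\le e^{-(s+1)y}\le e^{-x_\star y}$. The identity $|1\pm\sin(t+\ii y)|=\cosh y\pm\sin t$ gives
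\[
|P_{\sin(t+\ii y)}(\xi)|=\cosh^K(y)\,P_{\sin t/\cosh y}(\xi).
\]
Let $\Pi_0$ be the law of $\sin t/\cosh y$ when $t$ has density proportional to $|U(t+\ii y)|$. Shifting the contour by $\ii y$ yields
\begin{equation}
\label{eq:dominated}
\bigl|\langle P_{\sin t}(\xi)v(t)\rangle\bigr|\le T^{-1/2}\int P_x(\xi)\,\Pi_0(dx).
\end{equation}

Define $\Pi_\pm$ as the equal mixture of $\Pi_0$ and the law of $\sin t$ under the density $(\Phi\pm v/4)/(2\pi)$. The two values differ by $\kappa G/32$. By~\eqref{eq:dominated}, the one-prompt laws $P_\pm$ satisfy $|P_+(\xi)-P_-(\xi)|\le P_-(\xi)/(2\sqrt T)$, and they coincide if $T\ge4^K$. The $T$-prompt $\chi^2$ divergence is at most $e^{1/4}-1<1$, so the total variation distance is at most $1/2$.

\paragraph{Size of the gap.}
If $K>100\ell^2$, take $h=\lceil\sqrt{K/\ell}\,\rceil$. By~\eqref{eq:series}, $x_\star\le\sqrt{K\ell}$. Hence $s+4h\le6\sqrt{K\ell}\le K/2\le J'$, and
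\[
\Lambda_J(x_\star+2h)-\Lambda_J(x_\star)\le2h\artanh\bigl(3\sqrt{\ell/K}\bigr)\le C.
\]
Equation~\eqref{eq:gap} gives $G\ge c\,\ell^{-3/2}\rho/\sqrt K$.

If $K\le100\ell^2$, take $h=1$. Equations~\eqref{eq:gap} and~\eqref{eq:increment} give $G\ge K^{-C}\rho$, which suffices, provided $s\le J'$. This condition is equivalent to $J'+1>x_\star$. It fails only when $J=K$ is even and $T\ge4^K$.

In that remaining case, $\rho=2^{-K}$ and $\ell=K$. Raise candidate 2's score to $\frac12+\frac1{4K}$. Candidate 1 now beats it with probability
\[
\tfrac12\Bigl[1+f(x)-2^{-K}\tbinom K{K/2}(1-x^2)^{K/2}\Bigr],
\]
where $f$ has degree $K-1$. Thus $\Theta^{(K)}$ is a polynomial of degree $K+1$ in $x$, with leading coefficient of modulus at least $\kappa/(8\sqrt{2K})$. Let $\Pi_\pm$ be the law of $x=\cos t$ under the density $\{1\pm\cos((K+1)t)\}/(2\pi)$. These laws share their first $K$ moments, and their next moments differ by $2^{-K}$. They give the same law of $R$ and a gap of at least $\kappa2^{-K}/(8\sqrt{2K})$. \qed

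\section{Proof of Theorem~\ref{thm:pools}}
\paragraph{Upper bound.}
For $J>K^2$, the constant $1/2$ suffices. Otherwise take $b=1$ and $d=n=K-1$, and put $\beta=\sum_{j\le d}\eta_j$. Fix a subset and a priority order. Give each candidate $m$ its own weight vector $w^m$ and the key $\sum_iw_i^mY_{i,m}$. With $g_m$ again denoting the winning indicator, use
\[
\sum_mY_{0,m}\int g_m(w^1,\ldots,w^N)\,\beta(dw^1)\cdots\beta(dw^N).
\]
The rows are independent and each is iid. The expectation is therefore unchanged if we enlarge $n$ to $2J^2$, keeping $d$ fixed. Then $\beta=\nu_J-\chi$ with $\chi=\sum_{j=K}^J\eta_j$. Lemma~\ref{lem:character} gives
\[
\sup_{z\in\mathbb T^n}\Bigl|\int z^w\chi(dw)\Bigr|\le\epsilon:=3J^{5/2}e^{-\Lambda_J(K-1)}.
\]

Expand the product according to the set $A$ of rows that receive $-\chi$. The term $A=\emptyset$ has expectation $\Theta^{(J)}$. For $A\ne\emptyset$, fix the selection data and the weights outside $A$, which are drawn from a probability measure. Only members of $A$ and the best candidate outside $A$ can win. Each of these at most $|A|+1$ winning indicators is a product of at most $|A|$ comparisons. Each comparison is an affine inequality in at most two weight vectors.

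Put $\Gamma=\Gamma(2n,2J)$. By Lemma~\ref{lem:halfspace} and $\mu_m\in[0,1]$, the term for $A$ has expectation at most $(|A|+1)(\Gamma\epsilon)^{|A|}\le(2\Gamma\epsilon)^{|A|}$ in modulus. If $2N\Gamma\epsilon\le1$, the bias is at most
\[
(1+2\Gamma\epsilon)^N-1\le4N\Gamma\epsilon.
\]
Averaging over subsets and orders preserves this bound. If $2N\Gamma\epsilon>1$, the constant $1/2$ meets it. Equation~\eqref{eq:increment} and $J\le K^2$ complete the proof of (a).

\paragraph{Lower bound.}
Put $\delta=(5K/J)^2$, so that $1/J\le\delta\le1/2$. Let $p_0,\ldots,p_K$ be the extreme points of the degree-$K$ Chebyshev polynomial on $[0,1-\delta]$. Lagrange interpolation gives $P(1)=\sum_i\alpha_iP(p_i)$ for all polynomials $P$ of degree at most $K$. The $\alpha_i$ alternate in sign. Applying the identity to the Chebyshev polynomial gives
\[
\sum_i|\alpha_i|=\cosh\bigl(2K\artanh\sqrt\delta\bigr)\le e^{3K\sqrt\delta}=e^{15K^2/J}.
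\]
Move the negative terms of the interpolation identity to the left and normalize. This produces probability laws $\pi_\pm$ with the same first $K$ moments. The law $\pi_-$ is supported on $[0,1-\delta]$. The law $\pi_+$ has mass $\epsilon\ge e^{-15K^2/J}$ at one, and its remaining mass lies in $[0,1-\delta]$.

Give the candidates independent Bernoulli scores, with means drawn iid from $\pi_\pm$. Both populations have the same law of $R$. Under $\pi_-$, the value is at most $1-\delta$. Under $\pi_+$, some member of the subset scores one on all $J$ calls, except with probability at most $e^{-N\epsilon}$. On that event, the winner's mean has law proportional to $p^J\pi_+(dp)$. Since $J\delta=25K^2/J$, the value falls short of one by at most
\[
e^{-N\epsilon}+\frac1\epsilon\max_{p\le1-\delta}(1-p)p^J
\le K^{-2}+\delta e^{-10K^2/J}\le\frac\delta2.
\]
The values differ by at least $\delta/2$, so the minimax bias is at least $\delta/4\ge6(K/J)^2$. \qed

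\section{Proof of Proposition~\ref{prop:rules}}
Choose a prime $q>3(K+1)^2$ and an injection $\iota:\mathbb F_q^2\to[0,1/4]$. For each prompt, draw a fair bit $\sigma$ and a uniform polynomial $P$ over $\mathbb F_q$ of degree at most $K$ with $P(0)=\sigma$. Set $B=\sigma$ in the first population and $B=1-\sigma$ in the second. Each score of candidate 1 is $\frac34B+\iota(u,P(u))$, with a fresh uniform $u\in\mathbb F_q\setminus\{0\}$. Candidate 2 always scores zero.

The rule decodes candidate 1's $K+1$ scores into points $(u,P(u))$. It selects candidate 1 exactly when the abscissae are distinct and the interpolating polynomial has constant term one. The abscissae are distinct with probability at least $5/6$. The two population values therefore differ by at least $\frac12\cdot\frac56\cdot\frac34>\frac14$.

The values of $P$ at any $K$ distinct nonzero points are uniform and independent of $\sigma$, and $B$ is a fair bit in both populations. The two populations thus have the same law of $R$, and every statistic has worst-case bias at least $1/8$. \qed

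\end{document}
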